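\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\EQ}{\mathrm{EQ}}

\title{Tie-Breaking and the Complexity of Mean Field Equilibria in Dynamic
Ticket Pricing with Overselling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen and Nakano prove that a finite-state Mean Field Game of ticket pricing with
overselling and cancellations has an equilibrium under a particular tie-breaking
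rule for firms that prefer not to sell. We prove a lower bound on computing this
selected equilibrium. When the data are polynomially bounded and the terminal
penalty is any nondecreasing function of the overselling depth, finding it up to
an inverse-polynomial consistency error is PPAD-complete for every fixed
positive coupling strength. The hard penalties are nonconvex, but their slopes
can be confined to an arbitrarily short fixed interval. If cancellations are
costless and their rates may depend freely on state and time, hardness also
holds for the benchmark linear and quadratic penalties. The difficulty comes
from prices at which no ticket is sold. We consider all rules under which a
non-selling firm marks up the choke price by a fixed, efficiently computable
Lipschitz function of its excess marginal value. With a constant per-ticket
cancellation rate, the rule with zero markup gives a polynomial-time problem,
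and every other rule gives a PPAD-complete one.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An airline that has oversold a flight may find that one more booking costs more
than any customer will pay. It then stops selling. Under linear demand it can do
so by quoting any price at or above the choke price, the price at which demand
vanishes. For a single seller the choice among these quotes is immaterial. In a
competitive market the quote enters the mean price, and so changes the demand of
all other firms.

\citet{chen2026} meet this issue when they add overselling, cancellations, and
terminal penalties to the ticket-pricing Mean Field Game (MFG) of
\citet{aydin2025}. They let a non-selling firm quote the midpoint between the
choke price and its marginal value of inventory, subject to a cap. Under this
rule they obtain an equilibrium from Schauder's theorem, for arbitrary finite
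penalties and bounded continuous cancellation rates. They compute it by a
relaxed Picard iteration, whose convergence they report as a numerical
observation.

We ask whether this existence result can be strengthened to an efficient
algorithm. The model gives reason to hope so: the state is one-dimensional,
demand is linear, and firms interact through one scalar path. We obtain three
results, all for polynomially bounded data and inverse-polynomial accuracy.
First, when the input includes a penalty that is nondecreasing in the
overselling depth, computing the selected equilibrium is PPAD-complete. It is
thus as hard as computing a general Brouwer fixed point. This holds for every
fixed positive coupling strength, with nearly linear penalties, and even without
cancellations. Second, within a class of Lipschitz tie-breaking rules containing
the midpoint rule, the same conclusion holds with exactly one exception. If
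non-selling firms quote the choke price itself, an approximate equilibrium of
the same market can be found in polynomial time. Third, under the midpoint rule,
hardness extends to the benchmark linear and quadratic penalties if
cancellations are costless and their rates may depend freely on state and time.

These are worst-case statements, and they do not call the benchmark computations
of \citet{chen2026} into question. Section~\ref{sec:framework} states the
results, Section~\ref{sec:hard} constructs the hard markets, and the appendices
contain the remaining proofs.

\section{Related Literature}
\label{sec:literature}

MFGs were introduced by \citet{lasry2007} and \citet{huang2006}. The model
studied here combines the intensity control of \citet{gallego1994} with the
Bertrand interaction of \citet{chan2015}. For strict capacity,
\citet{aydin2025} prove existence and uniqueness under weak coupling and observe
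rapid convergence of Picard iteration. \citet{chen2026} prove existence in the
extended model for every coupling strength. Neither paper gives a complexity
bound.

The closest earlier lower bound is due to \citet{yardim2024}. They prove
PPAD-completeness for discrete-time MFGs, including finite-horizon games whose
rewards are linear in the population distribution. In their setting the
transition kernel and the interaction between states are part of the input.
Recent hardness results for Bertrand and Cournot competition
\citep{hajiaghayi2026b,hajiaghayi2026c} likewise take a network of markets as
input. Here the demand function is fixed, sales move inventory down by one unit,
and all firms face the same choke price at each date. Our main task is to build
separate channels of interaction out of that single path. We reduce from the
\textsc{Pure-Circuit} problem of \citet{deligkas2022}. The inverting threshold
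gates that we use are a standard device, related to the threshold games of
\citet{papadimitriou2021}.

On the positive side, Cournot interaction is known to give a variational or
monotone structure. \citet{graber2017} and \citet{camilli2024} use it in
diffusion models, and the latter obtain uniqueness and convergence of a learning
algorithm without a smallness condition. \citet{aydin2026} give polynomial-time
methods for a class of monotone discrete-time MFGs. Our algorithm for the
choke-price rule is an application of this known monotonicity. We include it to
show that the lower bound is caused by the tie-breaking rule.

\section{Mean Field Game Framework and Tie-Breaking Rules}
\label{sec:framework}

This section recalls the model of \citet{chen2026}, writes its equilibrium
condition as an equation for the choke price, and states the main results.

\subsection{Baseline framework}

Inventory takes values in $\{-M,\dots,K\}$ and prices in $[0,P]$, where
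$P\geq1$. A firm in state $k>-M$ that quotes $p$ sells one ticket at rate
$(b(t)-p)^+$. Cancellations raise inventory by one unit at rate
$\mu(k)=\gamma(K-k)$ and cost $R\geq0$ each. Payoffs are discounted at rate
$r\geq0$. At time $T$ the firm pays a penalty $\Psi(k)$, which vanishes for
$k\geq0$. We assume that the marginal penalties
\[
 \pi_k=\Psi(k-1)-\Psi(k),\qquad k>-M,
\]
are nonnegative. The choke price is
\begin{equation}
 b(t)=\frac{1+\epsilon\eta(t)\bar p(t)}{1+\epsilon\eta(t)},
 \label{eq:choke}
\end{equation}
where $\epsilon$ is the coupling strength, $\eta$ is the mass of firms above
$-M$, and $\bar p$ is their mean quoted price.

Given a measurable path $b:[0,T]\to[0,P]$, let $V_k$ be the value function and
$C_k=V_k-V_{k-1}$ the marginal value of inventory. With
$H(b,C)=\max_{p\in[0,P]}(b-p)^+(p-C)$, the Hamilton--Jacobi--Bellman (HJB)
equation is
\begin{equation}
 -\dot V_k=-rV_k+\ind{k>-M}H(b,C_k)+\mu(k)(C_{k+1}-R),
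 \qquad V_k(T)=-\Psi(k).
 \label{eq:hjb}
\end{equation}
Lemma~\ref{lem:regularity} shows that $C_k\geq0$. Hence the optimal sales
intensity is $\lambda_k=\frac12(b-C_k)^+$, and $H(b,C_k)=\lambda_k^2$. With
$\lambda_{-M}=0$, the inventory distribution solves
\begin{equation}
 \dot m_k=\lambda_{k+1}m_{k+1}-\lambda_km_k+\mu(k-1)m_{k-1}-\mu(k)m_k,
 \qquad m(0)=m^0.
 \label{eq:kfe}
\end{equation}
Terms involving states outside $\{-M,\dots,K\}$ are omitted.

\subsection{Tie-breaking rules}

If $C_k<b$, the only optimal price is $(b+C_k)/2$. If $C_k\geq b$, all prices in
$[b,P]$ are optimal, and none of them produces a sale.

\begin{definition}[Tie-breaking rule]
\label{def:rule}
A rule is a Lipschitz function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$
whose values at rational points are rational and computable in polynomial time.
Under this rule, a firm with marginal value $C\geq0$ quotes $b+\chi(b,C)$, where
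\begin{equation}
 \chi(b,C)=-\tfrac12(b-C)^++\min\bigl\{P-b,\ \phi\bigl((C-b)^+\bigr)\bigr\}.
 \label{eq:markup}
\end{equation}
\end{definition}

We call $\chi$ the markup. It is Lipschitz, and $|\chi|\leq P$. The
\emph{midpoint rule} $\phi(z)=z/2$ is the selection of \citet{chen2026}. The
\emph{choke-price rule} is $\phi\equiv0$. For a given path $b$, all rules
prescribe optimal prices and lead to the same $V$, $\lambda$, and $m$.

\subsection{Approximate equilibria}

Equation~\eqref{eq:choke} is equivalent to $b-1=\epsilon\eta(\bar p-b)$. The
equilibria selected by $\phi$ therefore correspond to the zeros of
\begin{equation}
 F(b)(t)=b(t)-1-\epsilon\sum_{k>-M}m_k(t)\,\chi\bigl(b(t),C_k(t)\bigr),
 \label{eq:residual}
\end{equation}
where $C$ and $m$ are obtained from $b$ through
Equations~\eqref{eq:hjb} and~\eqref{eq:kfe}.

\begin{definition}[Approximate selected equilibrium]
A measurable path $b:[0,T]\to[0,P]$ is a $\delta$-equilibrium if
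$\sup_t|F(b)(t)|\leq\delta$.
\end{definition}

The stopping test of \citet{chen2026}, in its continuous-time form, produces
such a path. Suppose that $(\bar p,m)$ and its unrelaxed Picard update
$(\widehat p,\widehat m)$ satisfy $|\widehat p-\bar p|\leq\delta$ and
$\lVert\widehat m-m\rVert_1\leq\delta$ at all times. For the path $b$ in
Equation~\eqref{eq:choke},
\[
 |F(b)|=\epsilon\bigl|\eta(\bar p-b)-\widehat\eta(\widehat p-b)\bigr|
 \leq\epsilon(1+P)\delta .
\]

\begin{definition}[The problem $\EQ(\phi)$]
\label{def:problem}
Fix a rule $\phi$ and rational constants $\epsilon>0$, $P\geq1$, and $R\geq0$.
An instance consists of integers $K,M\geq1$, rationals $T\geq1$, $r\geq0$,
$\gamma\geq0$, and $\delta>0$, a rational penalty $\Psi$ as above, and a
rational distribution $m^0$ with $m^0_{-M}<1$. It also contains an integer,
written in unary, that bounds $K$, $M$, $T$, $2^{\lceil rT\rceil}$, $\gamma$,
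$\Psi(-M)$, and $1/\delta$. The task is to find a rational step function that is
a $\delta$-equilibrium.
\end{definition}

Because of the unary bound, hardness cannot come from large numbers or from
exponentially high precision. We say that a problem lies in PPAD if it reduces
in polynomial time to the \textsc{End-of-Line} problem that defines this class
\citep{papadimitriou1994}.

\subsection{Complexity and equilibrium selection}

Let
\[
 b_*=\frac{2}{2+\epsilon}<1 .
\]
This is the equilibrium choke price when all firms have zero marginal value.

\begin{proposition}[Hardness of every rule with a markup]
\label{prop:hard}
Fix rational $\epsilon>0$, $P\geq1$, and $R\geq0$. Let $\phi\not\equiv0$ be a
rule, and fix a rational $J>0$ with $\phi(J)>0$. Then $\EQ(\phi)$ is PPAD-hard,
even on instances in which
\begin{enumerate}
 \item[(i)] no firm starts at $-M$, and at least $99\%$ of firms start at $K$;
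 \item[(ii)] $b_*\leq\pi_k\leq b_*+2J$ for $-M<k\leq0$; and
 \item[(iii)] $\gamma=0$.
\end{enumerate}
The same holds if \textup{(iii)} is replaced by $\gamma>0$.
\end{proposition}

For the midpoint rule, $J$ can be any positive rational. The proposition covers
the benchmark constants $\epsilon=0.4$, $P=12$, and $R=0.3$ of
\citet{chen2026}. Unless every problem in PPAD is solvable in polynomial time,
no choice of initialization, relaxation, or acceleration makes their iteration
pass its stopping test with tolerance $\delta$ in polynomial time on all
instances.

\begin{proposition}[Matching upper bounds]
\label{prop:upper}
Fix rational $\epsilon>0$, $P\geq1$, and $R\geq0$. For every rule $\phi$, the
problem $\EQ(\phi)$ lies in PPAD. For the choke-price rule, it is solvable in
polynomial time.
\end{proposition}

Together, these propositions classify all rules in Definition~\ref{def:rule}.
In particular, some approximate equilibrium of each hard market is easy to find.
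The lower bound concerns the equilibria that the rule $\phi$ selects.

The penalties in Proposition~\ref{prop:hard} are nonconvex. The existence result
of \citet[Proposition~3.1]{chen2026} also allows general continuous cancellation
rates $\mu(k,t)$. In that generality, convex penalties do not remove the
difficulty.

\begin{proposition}[Linear and quadratic penalties]
\label{prop:convex}
Fix rational $\epsilon>0$ and $P\geq1$, let $R=0$, and use the midpoint rule.
Fix the penalty for $k<0$ to be $c_1|k|$ with rational $c_1>b_*$, or $c_2k^2$
with rational $c_2>0$. Replace $\gamma$ in Definition~\ref{def:problem} by rates
$\mu(k,\cdot)\geq0$ that are continuous, piecewise rational in time, and subject
to the unary bound. Then finding a $\delta$-equilibrium is PPAD-hard.
\end{proposition}

This includes the benchmark coefficients $c_1=2$ and $c_2=0.1$.
Propositions~\ref{prop:upper} and~\ref{prop:convex} are proved in
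Appendices~\ref{app:upper} and~\ref{app:convex}, respectively.

\section{Construction of Hard Markets}
\label{sec:hard}

We use a small population of firms with no remaining seats. The penalty offers
each of them two sales targets. Because of discounting, a firm sells at a
declining rate and reaches its target close to a prescribed date. If the penalty
has a step just beyond the target, the firm then quotes a positive markup, which
raises the demand of all firms that are still selling. We first isolate the
resulting game of stopping dates and then realize it in the ticket market.

\subsection{A game of stopping dates}

\begin{definition}[Stopping game]
\label{def:stopping}
A stopping game has an integer horizon $L$ and types $i=1,\dots,I$. Type $i$ has
a positive integer weight $w_i$, integer dates $1\leq a_i<a_i'\leq L-1$,
indicators $\ell_i,\ell_i'\in\{0,1\}$, and a rational threshold $\vartheta_i$.
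A date of the type is \emph{loud} if its indicator is $1$ and \emph{silent}
otherwise. A profile $x\in[0,1]^I$ gives the fraction of each type that stops at
its earlier date. It generates the signal
\begin{equation}
 y_x(u)=\sum_{i=1}^Iw_i
 \bigl[x_i\ell_i\ind{u>a_i}+(1-x_i)\ell_i'\ind{u>a_i'}\bigr],
 \qquad u\in[0,L].
 \label{eq:signal}
\end{equation}
Write $U[y](u)=\int_0^u(u-s)y(s)\,ds$. The advantage of the later date is
\[
 g_i=U[y_x](a_i')-U[y_x](a_i)-\vartheta_i .
\]
The profile is a $\zeta$-equilibrium if $x_ig_i^++(1-x_i)g_i^-\leq\zeta$ for all
$i$. The size of the game is $G=L+\sum_i(w_i+|\vartheta_i|)$.
\end{definition}

A loud stop changes $U[y_x]$ at every later date, by an amount that grows
quadratically. The interaction is therefore far from local. We localize it with
two auxiliary types whose own equilibrium conditions cancel the disturbance. The
first reverses its slope, so that it returns to zero with zero slope. The second
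then removes its curvature. Each block of four time units thus carries a
separate variable.

\begin{proposition}[Hardness of the stopping game]
\label{prop:stopping}
From an instance of \textsc{Pure-Circuit} one can construct in polynomial time a
stopping game and a number $\zeta>0$, with $G$ and $1/\zeta$ polynomially
bounded, such that the following holds. For any $\zeta$-equilibrium $x$, a
solution of the instance can be computed in polynomial time from any rational
numbers that approximate $U[y_x](1),\dots,U[y_x](L)$ to within $\zeta$.
\end{proposition}

The proof and the definition of \textsc{Pure-Circuit} are in
Appendix~\ref{app:stopping}.

\subsection{Initial distribution and terminal penalty}
\label{sec:market}

Fix a stopping game and a large even integer $N$. Here and in
Appendix~\ref{app:market}, $O(f)$ denotes a quantity bounded in absolute value
by $f$ times a polynomial in $G$. The polynomial depends only on $\epsilon$,
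$P$, $\phi$, and $J$, and $N$ is assumed to exceed a suitable polynomial of the
same kind. Set
\[
 \chi_*=\chi(b_*,b_*+J)=\min\{P-b_*,\phi(J)\}>0 .
\]
Positivity of $\chi_*$ is the only use of the assumption $\phi\not\equiv0$.

Let $T=LN^6$, $K=2\lceil PT\rceil$, and $M=IL^2N^4$. Firms of type $i$ start at
$k_i=-(i-1)L^2N^4$, and all other firms start at $K$:
\begin{equation}
 m^0_{k_i}=\frac{w_i}{\epsilon b_*\chi_*N^3},
 \qquad
 m^0_K=1-\sum_{i}m^0_{k_i}.
 \label{eq:masses}
\end{equation}
The remaining parameters are
\begin{equation}
 b_0=\frac{1}{1+\epsilon m_K^0/2},\qquad
 r=\frac{1}{b_0N^8},\qquad \gamma=0,\qquad \delta=N^{-4}.
 \label{eq:parameters}
\end{equation}
Thus $b_*\leq b_0=b_*+O(N^{-3})$.

For a date $d$, define a sales profile, its total, and its revenue by
\begin{equation}
 v^d(u)=\tfrac12(d-u)^+,\qquad
 z_d=\frac{d^2}{4},\qquad
 \rho_d=(L-d)z_d+\frac{d^3}{12}.
 \label{eq:fluid}
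\end{equation}
Consider type $i$, with dates $a<a'$, and put $\theta_a=0$ and
$\theta_{a'}=\vartheta_i$. Let
\begin{equation}
 \psi(z)=\min_{d\in\{a,a'\}}
 \Bigl\{\rho_d+\frac{\theta_d}{2N}+3L(z-z_d)^+\Bigr\}.
 \label{eq:psi}
\end{equation}
On the block of states $k_i-j$, $0\leq j\leq L^2N^4$, the penalty is defined by
\begin{equation}
 \Psi(k_i-j)-\Psi(k_i)
 =b_0j+N^2\bigl[\psi(j/N^4)-\psi(0)\bigr]
 +J\,\#\{d\in\{a,a'\}\text{ loud}:N^4z_d<j\}.
 \label{eq:penalty}
\end{equation}
For a loud date $d$, we call $k_i-N^4z_d$ a \emph{loud state}. For $k\leq0$, the
marginal penalty lies in $[b_0,b_0+3LN^{-2}]$, except that it is larger by $J$
at loud states.

\begin{proposition}[Realization of the stopping game]
\label{prop:realization}
Let $b$ be any $\delta$-equilibrium of this market, and define $y$ on $[0,L]$ by
\[
 b(N^6u)=b_0+N^{-3}y(u).
\]
Then the stopping game has an $O(N^{-1/4})$-equilibrium $x$ such that
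$\lVert y-y_x\rVert_{L^1}=O(N^{-1/4})$.
\end{proposition}

The proof is in Appendix~\ref{app:market}. A law of large numbers is not enough
for it. A firm one ticket short of a loud state quotes almost no markup, so we
must show that firms reach their targets exactly, and on time.

\subsection{Proof of the lower bound}

We now prove Proposition~\ref{prop:hard}. Given an instance of
\textsc{Pure-Circuit}, form the stopping game of
Proposition~\ref{prop:stopping} and the market above. Since
$|U[y]-U[y_x]|\leq L\lVert y-y_x\rVert_{L^1}$, we can choose a polynomially
bounded $N$ for which Proposition~\ref{prop:realization} gives a
$\zeta$-equilibrium $x$ with $|U[y]-U[y_x]|\leq\zeta$. All market data are then
polynomially bounded, $rT\leq1$, and conditions (i)--(iii) hold. For a rational
step function $b$, the values of $U[y]$ at the integers can be computed exactly.
By Proposition~\ref{prop:stopping}, they yield a solution of the circuit.

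By Lemma~\ref{lem:regularity}(iii), an inverse-polynomial $\gamma>0$ can be
chosen that changes $F$ by at most $\delta/2$. Every $\delta/2$-equilibrium of
the market with this cancellation rate is a $\delta$-equilibrium of the market
without cancellations. This proves the last assertion. \qed

\section{Conclusion}
\label{sec:conclusion}

In the ticket-pricing MFG with overselling, the quotes of non-selling firms
determine the complexity of equilibrium computation. If these firms quote the
choke price, the interaction is monotone and the problem in
Definition~\ref{def:problem} is solvable in polynomial time. Under every other
rule in Definition~\ref{def:rule}, including the midpoint rule, it is
PPAD-complete. Unless PPAD is tractable, a polynomial convergence guarantee for
the selected equilibrium therefore requires assumptions beyond those that give
existence.

The lower bound has several limitations. It concerns inverse-polynomial
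accuracy, and we prove nothing about a fixed tolerance. The hard markets have a
small discount rate, and a small fraction of their firms is oversold at time
zero. Finally, each construction uses either a nonconvex penalty or general
state-dependent cancellation rates. The complexity of the midpoint rule with both
a convex penalty and the rates $\gamma(K-k)$ is not settled here.

\appendix

\section{Regularity and Upper Bounds}
\label{app:upper}

\begin{lemma}
\label{lem:regularity}
There is a bound $\Lambda$, polynomial in $K$, $M$, $T$, $r$, and the magnitudes
of the cancellation rates and penalties involved, such that the following hold
for measurable paths with values in $[0,P]$.
\begin{enumerate}
 \item[(i)] $C_k(t)\geq0$ for all $k>-M$ and all $t$.
 \item[(ii)] $F(b)$ is $\Lambda$-Lipschitz in $t$ on each interval where $b$ is
 constant.
 \item[(iii)] If $F'$ is the residual for a rate $\gamma'$ and a nonincreasing
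 terminal cost $\Psi'$, then
 \[
  |F(b)(t)-F'(b')(t)|\leq\Lambda\bigl(|b(t)-b'(t)|+\lVert b-b'\rVert_{L^1}
  +|\gamma-\gamma'|+\lVert\Psi-\Psi'\rVert_\infty\bigr).
 \]
 \item[(iv)] For a rational step function $b$, the residual can be evaluated to
 any inverse-polynomial accuracy in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting consecutive HJB equations gives
\begin{equation}
\begin{aligned}
 -\dot C_k={}&-rC_k+H(b,C_k)-\ind{k-1>-M}H(b,C_{k-1})\\
 &+\mu(k)C_{k+1}-\mu(k-1)C_k+R\bigl(\mu(k-1)-\mu(k)\bigr).
\end{aligned}
\label{eq:marginal}
\end{equation}
The function $H$ is nonnegative, and it is nonincreasing and $P$-Lipschitz in
$C$. The right-hand side is therefore nonnegative when $C_k=0$ and the other
coordinates are nonnegative. The nonnegative orthant is thus invariant backward
in time. Since $C_k(T)=\pi_k\geq0$, this proves (i). If $R=0$, the argument
applies to arbitrary rates $\mu(k,t)$.

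The right-hand side of Equation~\eqref{eq:hjb} is nondecreasing in $V_{k\pm1}$,
and it does not increase when a positive constant is added to $V$. This gives
the usual comparison estimate: if $\widetilde V$ solves the equation up to a
defect of maximum norm $f(t)$, then
\begin{equation}
 \lVert\widetilde V(t)-V(t)\rVert_\infty\leq
 \lVert\widetilde V(T)-V(T)\rVert_\infty+\int_t^Tf(s)\,ds .
 \label{eq:comparison}
\end{equation}
The same estimate holds forward in time for Equation~\eqref{eq:kfe} in the
$\ell^1$ norm, because Markov transition matrices are nonexpansive in that norm.
Values and jump rates are polynomially bounded, and hence so are $\dot V$ and
$\dot m$. Since $\chi$ is Lipschitz, this proves (ii). For (iii), apply the
comparison estimate first to $V$ and then to $m$, using that $H$ and $\lambda$
are Lipschitz in $(b,C)\in[0,P]\times[0,\infty)$.

For (iv), use explicit Euler steps on a grid containing the jumps of $b$. If the
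mesh is at most $(r+P+\max_k\mu(k))^{-1}$, the steps are nonexpansive in the
same two norms. The local error is a polynomial times the squared mesh. Local
errors and rounding errors therefore accumulate only additively.
\end{proof}

We prove Proposition~\ref{prop:upper}. Divide $[0,T]$ into polynomially many
equal intervals of length at most $\delta/(2\Lambda)$, and consider
right-continuous step functions on this grid. By
Lemma~\ref{lem:regularity}(ii), $F(b)$ varies by at most $\delta/2$ on each
interval.

\paragraph{Membership in PPAD.}
Replace the value of $b$ on each interval by the value, at its left endpoint, of
\[
 b-\frac{F(b)}{1+\epsilon}
 =\frac{1}{1+\epsilon}\Bigl(1+\epsilon\Bigl[m_{-M}b
 +\sum_{k>-M}m_k\bigl(b+\chi(b,C_k)\bigr)\Bigr]\Bigr)\in[0,P].
\]
This is a self-map of a cube with a polynomial Lipschitz constant. A point that
it moves by at most $\delta/(2+2\epsilon)$ in the maximum norm is a
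$\delta$-equilibrium. Evaluate the map by Lemma~\ref{lem:regularity}(iv) at the
vertices of a fine standard triangulation, truncate to the cube, and
interpolate. The result is a uniformly close Lipschitz self-map that can be
evaluated exactly in polynomial time. For such a map, finding a point moved by
at most a prescribed amount lies in PPAD
\citep{papadimitriou1994,etessami2010}.

\paragraph{The Choke-Price Rule.}
If $\phi\equiv0$, then $F(b)=b-1+\epsilon Q^b$, where $Q^b=\sum_km_k\lambda_k$
lies in $[0,b/2]$. We use the inner product of $L^2(e^{-rt}dt)$. Since
$C_k\geq0$,
\[
 H(b,C_k)=\max_{\lambda\geq0}\lambda(b-\lambda-C_k).
\]
Thus $V$ is also the value of the problem in which the firm chooses any bounded
intensity $\lambda\geq0$ and earns revenue at rate $\lambda(b-\lambda)$. Put
$\mathcal V(b)=\sum_km_k^0V_k(0)$. Using under $b'$ the intensities that are
optimal under $b$ gives
$\mathcal V(b')\geq\mathcal V(b)+\langle Q^b,b'-b\rangle$. Exchanging $b$ and
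$b'$ and adding, we obtain
\begin{equation}
 \langle F(b)-F(b'),b-b'\rangle\geq\lVert b-b'\rVert^2 .
 \label{eq:monotone}
\end{equation}

Let $\overline F(b)$ be the orthogonal projection of $F(b)$ onto the step
functions. On step functions, $\overline F$ also satisfies
Equation~\eqref{eq:monotone}. Since $e^{rT}$ is polynomially bounded,
Lemma~\ref{lem:regularity}(iii) gives it a polynomial Lipschitz constant
$\Lambda_1\geq1+\epsilon$ in this norm. The map
\[
 b\longmapsto b-\Lambda_1^{-2}\,\overline F(b)
\]
preserves the step functions with values in $[0,1]$, because $0\leq Q^b\leq b/2$.
By Equation~\eqref{eq:monotone}, it multiplies squared distances by at most
$1-\Lambda_1^{-2}$. Its fixed point is a zero of $\overline F$. On step
functions, the $L^2$ and maximum norms agree up to polynomial factors.
Polynomially many iterations, each evaluated to inverse-polynomial accuracy and
truncated to $[0,1]$, therefore give
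$\lVert\overline F(b)\rVert_\infty\leq\delta/2$. Such a path is a
$\delta$-equilibrium. \qed

\section{Hardness of the Stopping Game}
\label{app:stopping}

We prove Proposition~\ref{prop:stopping}. An instance of \textsc{Pure-Circuit}
consists of nodes and gates. Each gate involves three distinct nodes, and each
node is the output of exactly one gate. A solution assigns to every node a value
in $\{0,1,\bot\}$ subject to two kinds of constraint.
\begin{itemize}
 \item A NOR gate has two inputs and one output. If both inputs are $0$, the
 output is $1$. If some input is $1$, the output is $0$.
 \item A PURIFY gate has one input and two outputs. At least one output lies in
 $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \citep[Theorem~2.1]{deligkas2022}.

\paragraph{Cells and Wires.}
Create one cell for each node and two extra cells for each PURIFY gate. We
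connect cells by directed wires, each carrying a level $\tau$. For a NOR gate,
draw a wire of level $1/2$ from each input to the output. For a PURIFY gate,
draw wires of levels $1/3$ and $2/3$ from the input to the first and second
extra cell. Then draw wires of level $1/2$ from these cells to the first and
second output, respectively. At most two wires enter any cell.

Number the cells $c=1,\dots,n$, and set $u_c=4c-3$, $L=4n+2$, and
$\zeta=1/(10^4n)$. The game has the following types.
\begin{itemize}
 \item A wire from $c$ to $c'$ is a type of weight $1$, with silent date $u_c+1$
 and loud date $u_{c'}$.
 \item Cell $c$ has a \emph{mirror} type of weight $48$, with loud dates $u_c+1$
 and $u_c+2$.
 \item Cell $c$ has a \emph{reset} type of weight $48$, with loud date $u_c+3$
 and silent date $u_c+4$.
\end{itemize}
Let $y^0$ be the signal generated by the mirror and reset types alone when each
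has $x_i=1/2$, and write $\widetilde U=U[y_x-y^0]$. Since $y^0$ is known, we can
choose the thresholds so that each mirror or reset type has
$g_i=\widetilde U(a_i')-\widetilde U(a_i)$, and so that a wire prefers its silent
date to its loud date by the amount
\begin{equation}
 \Gamma=\widetilde U(u_c+1)-\widetilde U(u_{c'})-\tau/2 .
 \label{eq:wire}
\end{equation}
These thresholds are polynomially bounded.

Let $x$ be a $\zeta$-equilibrium. For a wire, let $\xi$ be the fraction that
stops at its loud date. Whichever of its dates comes first, its equilibrium
condition is $\xi\Gamma^++(1-\xi)\Gamma^-\leq\zeta$. Let $s_c\in[0,2]$ be the
sum of $\xi$ over the wires entering $c$.

\paragraph{Separation of the Cells.}
Let $\alpha_c=\widetilde U(u_c)$ and $\beta_c=\widetilde U'(u_c)$, and let
$\omega_c$ be the value of $y_x-y^0$ just before $u_c$. We claim that
\begin{equation}
 |\alpha_c|,\ |\beta_c|\leq16(c-1)\zeta,\qquad |\omega_c|\leq32(c-1)\zeta .
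 \label{eq:induction}
\end{equation}
All three vanish for $c=1$. Assume the claim for $c$, and put
$\bar s=\omega_c+s_c$. Then $|\beta_c|\leq1$ and $|\bar s|\leq3$. Let $f$ and
$f'$ be the values of $48(x_i-1/2)$ for the mirror and reset types of the cell,
and let $g$ and $g'$ be their advantages. On the four unit intervals following
$u_c$, the second derivative of $\widetilde U$ equals
\[
 \bar s,\qquad \bar s+f,\qquad \bar s,\qquad \bar s+f'.
\]
Integration gives $\widetilde U(u_c+1)=\alpha_c+\beta_c+\bar s/2$ and
\begin{equation}
\begin{aligned}
 g&=\beta_c+\tfrac32\bar s+\tfrac12f,
 &\widetilde U'(u_c+2)&=2g-\beta_c-\bar s,\\
 \widetilde U(u_c+3)&=\alpha_c+3g,
 &\widetilde U'(u_c+3)&=2g-\beta_c,\\
 g'&=2g-\beta_c+\tfrac12\bar s+\tfrac12f'.
\end{aligned}
\label{eq:cell}
\end{equation}

In particular, $|g-f/2|\leq11/2$. If the mirror type had $x_i\leq1/4$, then
$g\leq-1/2$ and $(1-x_i)g^-\geq3/8>\zeta$. The case $x_i\geq3/4$ is excluded in
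the same way. Hence $1/4<x_i<3/4$, and the equilibrium condition gives
$|g|\leq4\zeta$. It follows that $|g'-f'/2|\leq11/2$, and the same argument
gives $|g'|\leq4\zeta$. Integrating over the last interval yields
\[
 \alpha_{c+1}=\alpha_c+3g+g',\qquad
 \beta_{c+1}=\beta_c-2g+2g',\qquad
 \omega_{c+1}=2(\beta_c-2g+g').
\]
This proves Equation~\eqref{eq:induction} for $c+1$.

Consequently, $|2\widetilde U(u_c+1)-s_c|\leq96n\zeta$. For a wire leaving $c$,
Equation~\eqref{eq:wire} gives $|\Gamma-(s_c-\tau)/2|\leq64n\zeta$. If
$|s_c-\tau|\geq1/8$, then $\Gamma$ has the sign of $s_c-\tau$ and
$|\Gamma|\geq1/20$. Therefore
\begin{equation}
 s_c\leq\tau-\tfrac18\ \Longrightarrow\ \xi\geq1-20\zeta,
 \qquad
 s_c\geq\tau+\tfrac18\ \Longrightarrow\ \xi\leq20\zeta .
 \label{eq:inverter}
\end{equation}
We call the wire \emph{on} in the first case and \emph{off} in the second.

\paragraph{Decoding.}
From the given approximations, compute a number $\widehat s_c$ within $2\zeta$
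of $2\widetilde U(u_c+1)$. Then $|\widehat s_c-s_c|<1/100$. Call the cell
\emph{low} if $\widehat s_c\leq1/6$ and \emph{high} if $\widehat s_c\geq5/6$.
Since all levels lie in $[1/3,2/3]$, wires leaving a low cell are on, and wires
leaving a high cell are off. A cell is high if some entering wire is on, and low
if all entering wires are off.

Assign $1$ to low nodes, $0$ to high nodes, and $\bot$ to the others. The NOR
constraints follow immediately. In a PURIFY gate, a low or high input is
inverted twice on its way to each output, so both outputs equal it. For an
arbitrary input cell $c$, the number $s_c$ is at distance at least $1/6$ from
$1/3$ or from $2/3$. The corresponding wire is on or off, so the corresponding
output is low or high. The assignment is therefore a solution. \qed

\section{Realization in the Ticket Market}
\label{app:market}

We prove Proposition~\ref{prop:realization}. Let $b$ be a $\delta$-equilibrium
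of the market in Section~\ref{sec:market}, and write $t=N^6u$.

\paragraph{The Choke Price.}
Sales intensities are at most $P/2$, so total sales are dominated by a Poisson
variable of mean at most $K/4$. A firm starting at $K$ therefore stays above
$K/2$, except with probability exponentially small in $K$. For $k\geq K/2$, the
value $V_k(t)$ is at most $\frac14\int_t^Te^{-r(s-t)}b(s)^2\,ds$. Quoting $b/2$
until inventory reaches zero attains this bound up to an exponentially small
error. Hence $C_k$ is exponentially small for $k>K/2$, and the expected markup
of a firm starting at $K$ is $-b/2+O(N^{-4})$.

Let $\bar\chi_i(u)$ be the expected markup of a firm of type $i$, counted as
zero at $-M$. By Equations~\eqref{eq:residual} and~\eqref{eq:parameters},
\[
 b_0F(b)=b-b_0-\epsilon b_0\sum_im^0_{k_i}\bar\chi_i+O(N^{-4}).
\]
Since $|F(b)|\leq N^{-4}$ and $|\bar\chi_i|\leq P$,
Equation~\eqref{eq:masses} gives, uniformly in $u$,
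\begin{equation}
 y(u)=\sum_i\frac{w_i\bar\chi_i(u)}{\chi_*}+O(N^{-1}),
 \qquad\text{and in particular}\qquad y(u)=O(1).
 \label{eq:y}
\end{equation}

\paragraph{Marginal Values.}
For $-M<k\leq0$, we have
\begin{equation}
 e^{-rT}b_0\leq C_k(t)\leq\max\{\pi_k,\sup b\}.
 \label{eq:Cbounds}
\end{equation}
For the lower bound, a firm at $k$ can copy the sales of an optimal firm at
$k-1$. It ends one state higher and saves a marginal penalty of at least $b_0$.
For the upper bound, Equation~\eqref{eq:marginal} gives
$-\dot C_k\leq\lambda_k^2$, and $\lambda_k=0$ whenever $C_k\geq\sup b$.

Since $rT=O(N^{-2})$, it follows that $\lambda_k=O(N^{-2})$ for all $k\leq0$,
and that
\begin{equation}
 \chi(b,C_k)=O(N^{-2})\qquad\text{at every state $-M<k\leq0$ that is not loud.}
 \label{eq:quiet}
\end{equation}

\paragraph{Rescaling.}
Fix a type $i$, with dates $a<a'$. A firm in state $k_i-j$ has position
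$Z=j/N^4$, and we write its sales intensity as $N^{-2}v$. The optimal policy and
all comparison policies below have $v=O(1)$. In the time variable $u$, the
position has jumps of size $N^{-4}$ at rate $N^4v$. For a predictable integrand
$f=O(1)$, the martingale isometry and Doob's inequality give
\begin{equation}
 \E\sup_{u_0\leq u\leq L}\Bigl|\int_{u_0}^uf\,(dZ-v\,ds)\Bigr|^2=O(N^{-4}).
 \label{eq:martingale}
\end{equation}
The price of a sale, compounded to time $T$, is
\begin{equation}
 e^{r(T-t)}(b-N^{-2}v)=b_0+N^{-2}h,
 \qquad h=L-u-v+N^{-1}y(u)+O(N^{-2}).
 \label{eq:h}
\end{equation}

Let $W_k(t)=e^{r(T-t)}V_k(t)+\Psi(k)\geq0$ be the compounded gain over selling
nothing more. Then
\begin{equation}
 C_k=e^{-r(T-t)}(\pi_k+W_k-W_{k-1}).
 \label{eq:CW}
\end{equation}
By Equation~\eqref{eq:penalty}, a firm that starts at time $u_0$ and stays in
its block realizes the gain $N^2\Pi$, where
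\begin{equation}
 \Pi=\int_{u_0}^Lh\,dZ-\psi(Z_L)+\psi(Z_{u_0})
 -JN^{-2}\,\#\{\text{sales made from loud states}\}.
 \label{eq:Pi}
\end{equation}

We also record the shape of $\psi$. As functions of $d$, the quantities in
Equation~\eqref{eq:fluid} satisfy $\partial_d\rho_d=(L-d)\partial_dz_d$. Thus
$(\rho_{a'}-\rho_a)/(z_{a'}-z_a)$ lies in $[1,L]$. Moreover, $z_a\geq1/4$ and
$z_{a'}-z_a\geq3/4$. For large $N$ there is therefore a point
\[
 z^\dagger\in\bigl(z_a+N^{-4},\ (z_a+z_{a'})/2\bigr)
\]
such that $\psi$ is constant on $[0,z_a]$ and on $[z^\dagger,z_{a'}]$, and has
slope $3L$ elsewhere. The minimum in Equation~\eqref{eq:psi} is attained by $a$
for $z\leq z^\dagger$ and by $a'$ for $z\geq z^\dagger$.

\begin{lemma}[Absorbing targets]
\label{lem:absorbing}
An optimal firm never sells from position $z_{a'}$. If $d\in\{a,a'\}$ is loud,
then at position $z_d$ and times $u\geq d-1/2$ it does not sell, and its markup
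is $\chi_*+O(N^{-2})$.
\end{lemma}

\begin{proof}
Start from $z_{a'}$ or $z_{a'}+N^{-4}$. Both lie in the first quarter of the
block. All remaining units of this block, and the last three quarters of each
later block, have marginal penalty at least $b_0+3LN^{-2}$. Any run of further
sales therefore costs at least $b_0+2LN^{-2}$ per unit on average. Each sale
earns at most $b_0+(L+1)N^{-2}$ after compounding. Hence $W=0$ at both
positions. By Equation~\eqref{eq:CW}, the marginal value at $z_{a'}$ is
$e^{-r(T-t)}\pi_k>b(t)$. If $a'$ is loud, it equals $b_0+J+O(N^{-2})$. This
proves the assertions about $a'$.

Now start from $z_a$ or $z_a+N^{-4}$ at a time $u_0\geq a-1/2$, and use the
optimal policy. By the first part, $Z_L\leq z_{a'}$. If $Z_L\leq z^\dagger$, then
$\Pi\leq0$, because $h\leq3L$. Otherwise
$\psi(Z_L)-\psi(Z_{u_0})=\rho_{a'}-\rho_a+O(N^{-1})$. Put $q=a'-a\geq1$ and
\[
 \mathcal M=\int_{u_0}^L(h-L+a')(dZ-v\,du).
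\]
Since $(a'-u-v)v\leq v^{a'}(u)^2$ for $v\geq0$,
\[
 \int_{u_0}^Lh\,dZ\leq(L-a')(z_{a'}-z_a)+\frac{(q+1/2)^3}{12}
 +\mathcal M+O(N^{-1}).
\]
Equation~\eqref{eq:fluid} gives
\[
 \rho_{a'}-\rho_a=(L-a')(z_{a'}-z_a)+\frac{q^3+3aq^2}{12}.
\]
We have $(q+1/2)^3\leq q^3+\frac{19}{8}q^2$ and $a\geq1$. On the event
$Z_L>z^\dagger$, it follows that
\[
 \Pi\leq\mathcal M-\tfrac5{96}+O(N^{-1})\leq\mathcal M-\tfrac1{20}.
\]
In both cases $\Pi\leq(\mathcal M-1/20)^+\leq5\mathcal M^2$. By
Equation~\eqref{eq:martingale}, $0\leq W=N^2\E\Pi=O(N^{-2})$ at both starting
positions. If $a$ is loud, Equation~\eqref{eq:CW} shows that the marginal value
at $z_a$ is $b_0+J+O(N^{-2})>b(t)$. The assertions about $a$ follow.
\end{proof}

Consider an optimal firm starting from $Z_0=0$. Define its \emph{label}
$\mathbf d$ to be $a$ if $Z_L\leq z^\dagger$ and $a'$ otherwise. Set
\[
 x_i=\Prob(\mathbf d=a),\qquad
 D=\sup_{u\leq L}\Bigl|Z_u-\int_0^uv^{\mathbf d}(s)\,ds\Bigr|,\qquad
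 \widehat g=U[y](a')-U[y](a)-\vartheta_i .
\]

\begin{lemma}[Choice of a date]
\label{lem:choice}
We have $x_i\widehat g^{\,+}+(1-x_i)\widehat g^{\,-}=O(N^{-1})$ and
$\E D^2=O(N^{-2})$.
\end{lemma}

\begin{proof}
For $v\geq0$ and either date $d$,
\[
 (L-u-v)v=(L-d)v+(v^d)^2-(v-v^d)^2-(u-d)^+v .
\]
Integrating over $[0,L]$, we obtain
\begin{equation}
 \int(L-u-v)v\,du\leq\rho_d+(L-d)\Bigl(\int v\,du-z_d\Bigr)
 -\lVert v-v^d\rVert_{L^2}^2,
 \label{eq:square}
\end{equation}
with equality for $v=v^d$. Also $\int yv^d\,du=U[y](d)/2$. Put
$A_d=U[y](d)-\theta_d$.

For a lower bound on the optimal payoff, use the intensity $v^d$ until the
position reaches $z_d$, and then stop. Without the stop, total sales would be
Poisson with mean $N^4z_d$. The stop therefore changes $\E\int h\,dZ$ by
$O(N^{-2})$. Moreover, $\psi(Z_L)\leq\rho_d+\theta_d/(2N)$, and at most one sale
is made from a loud state. The optimal policy does at least as well, so it
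satisfies
\begin{equation}
 \E\Pi-\psi(0)\geq\frac{\max_dA_d}{2N}-O(N^{-2}).
 \label{eq:lower}
\end{equation}

For an upper bound, first replace $\E\int h\,dZ$ by $\E\int hv\,du$. Then apply
Equation~\eqref{eq:square} path by path with $d=\mathbf d$, together with
\begin{align*}
 \psi(Z_L)&\geq\rho_{\mathbf d}+\frac{\theta_{\mathbf d}}{2N}
 +(L-\mathbf d)(Z_L-z_{\mathbf d}),\\
 \frac1N\int y\,(v-v^{\mathbf d})\,du&\leq
 \frac12\lVert v-v^{\mathbf d}\rVert_{L^2}^2+O(N^{-2}).
\end{align*}
By Equation~\eqref{eq:martingale}, $\E|Z_L-\int v\,du|=O(N^{-2})$. Hence
\begin{equation}
 \E\Pi-\psi(0)\leq\frac{\E A_{\mathbf d}}{2N}
 -\frac12\E\lVert v-v^{\mathbf d}\rVert_{L^2}^2+O(N^{-2}).
 \label{eq:upper}
\end{equation}
Equations~\eqref{eq:lower} and~\eqref{eq:upper} imply
\[
 \frac1N\E\bigl[\max_dA_d-A_{\mathbf d}\bigr]
 +\E\lVert v-v^{\mathbf d}\rVert_{L^2}^2=O(N^{-2}).
\]
Both terms are nonnegative, and the first expectation equals
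$x_i\widehat g^{\,+}+(1-x_i)\widehat g^{\,-}$. The bound on $D$ follows from the
second term, the Cauchy--Schwarz inequality, and
Equation~\eqref{eq:martingale}.
\end{proof}

From now on, let $\sigma=N^{-1/3}$ and $\sigma'=6\sigma\lceil5\log_2N\rceil$.
For large $N$, $\sigma'\leq1/2$.

\begin{lemma}[Exact arrival]
\label{lem:arrival}
Let $d$ be a loud date. An optimal firm whose position at time $d$ lies in
$[z_d-\sigma^2,z_d]$ is at $z_d$ throughout $[d+\sigma',L]$, with probability at
least $1-1/N$.
\end{lemma}

\begin{proof}
Suppose that at a time $u\in[d,d+1/2]$ the firm is $\nu\leq\sigma^2N^4$ tickets
short of $z_d$. By Lemma~\ref{lem:absorbing}, it will not pass $z_d$. On
$[z_d-\sigma^2,z_d]$ the function $\psi$ is constant, and there is no other loud
state. Thus $N^4\Pi$ is the sum of $h$ over its future sales.

Consider the policy $v=\nu_s/(\sigma N^4)\leq\sigma$, where $\nu_s$ is the
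current shortfall. It sells the $\nu$ tickets after independent exponential
delays of mean $\sigma$, as long as time remains. By Equation~\eqref{eq:h}, a
ticket with delay $\mathcal E$ contributes at least
$L-u-\mathcal E-\sigma-O(N^{-1})$, whether or not it is sold by time $L$. The
optimal policy therefore satisfies
\[
 N^4\E\Pi\geq\nu\bigl(L-u-2\sigma-O(N^{-1})\bigr).
\]
Under the optimal policy, each ticket contributes at most $L-u+O(N^{-1})$. A
ticket still unsold at time $u+6\sigma$ contributes at most
$L-u-6\sigma+O(N^{-1})$. This also holds if it is never sold, since
$L-u\geq1/2$. Hence
\[
 N^4\E\Pi\leq\nu\bigl(L-u+O(N^{-1})\bigr)-6\sigma\,\E\nu_{u+6\sigma}.
\]
For large $N$, the two bounds give $\E\nu_{u+6\sigma}\leq\nu/2$. Applying this
$\lceil5\log_2N\rceil$ times with the Markov property, we obtain
$\E\nu_{d+\sigma'}\leq N^4N^{-5}$. The shortfall is a nonnegative integer, so it
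vanishes with probability at least $1-1/N$.
\end{proof}

\paragraph{The Expected Markup.}
By Lemma~\ref{lem:choice}, $\Prob(D>\sigma^2)=O(N^{-2/3})$. We work on the event
$D\leq\sigma^2$ and use the identity
$\int_0^uv^d(s)\,ds=z_d-v^d(u)^2$.

First, the firm spends little time at the target of the date that is not its
label. If $\mathbf d=a$, it never reaches $z_{a'}$. If $\mathbf d=a'$, it can be
at $z_a$ only while $\int_0^uv^{a'}(s)\,ds$ is within $\sigma^2$ of $z_a$. At
such times $v^{a'}\geq1/2$, so they have total length at most $4\sigma^2$.

Second, suppose that $\mathbf d=d$ is loud. For $u<d-2\sigma$ we have
$Z_u\leq z_d-(d-u)^2/4+\sigma^2<z_d$. In particular, the firm is below $z_d$ at
time $d-1/2$, and by Lemma~\ref{lem:absorbing} it never passes $z_d$. At time $d$
its position therefore lies in $[z_d-\sigma^2,z_d]$. For each of the at most two
loud dates, discard the event that the firm is in this interval at time $d$ but
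has not reached $z_d$ by time $d+\sigma'$. By Lemma~\ref{lem:arrival} and the
Markov property, these events have total probability at most $2/N$.

On the remaining event, Equation~\eqref{eq:quiet} and Lemma~\ref{lem:absorbing}
show that the markup equals
\[
 \chi_*\ind{\mathbf d\text{ is loud}}\ind{u>\mathbf d}+O(N^{-2})
\]
outside a set of times of length $O(\sigma\log N)$. The markup is always bounded
by $P$ in absolute value, and $\sigma\log N=O(N^{-1/4})$. Taking expectations
gives
\[
 \int_0^L\Bigl|\bar\chi_i(u)-\chi_*\bigl[x_i\ell_i\ind{u>a_i}
 +(1-x_i)\ell_i'\ind{u>a_i'}\bigr]\Bigr|\,du=O(N^{-1/4}).
\]
Together with Equations~\eqref{eq:signal} and~\eqref{eq:y}, this proves
$\lVert y-y_x\rVert_{L^1}=O(N^{-1/4})$. Hence $g_i=\widehat g+O(N^{-1/4})$ for
each type. By Lemma~\ref{lem:choice}, $x$ is an $O(N^{-1/4})$-equilibrium of the
stopping game. \qed

\section{Linear and Quadratic Penalties}
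\label{app:convex}

We prove Proposition~\ref{prop:convex} by adding a short final period of
cancellations that converts the prescribed penalty $\Psi^\circ$ into the penalty
of Section~\ref{sec:market}. Choose a rational $J>0$ and an integer $k_0\geq0$
such that the marginal penalties of $\Psi^\circ$ are at least $b_*+2J$ for
$k\leq-k_0$. Build the hard market with this $J$. Shift all its blocks, their
initial masses, and the lower boundary down by $k_0$, and set $\Psi=\Psi^\circ$
for $k\geq-k_0$. Appendix~\ref{app:market} applies with $k\leq0$ replaced by
$k\leq-k_0$. We now have $\Psi\leq\Psi^\circ$, and the marginal penalties of
both functions are bounded below by a positive constant for $k\leq0$.

Extend the horizon to $T+\Delta$, with terminal penalty $\Psi^\circ$. For
$t\in[T,T+\Delta]$, put
\[
 \Psi_t=\Psi+\Bigl(\frac{t-T}{\Delta}\Bigr)^2(\Psi^\circ-\Psi),
 \qquad
 \mu(k,t)=\frac{\partial_t\Psi_t(k)}{\Psi_t(k)-\Psi_t(k+1)}
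 \quad\text{for }k<0 .
\]
Set $\mu(k,t)=0$ in all other cases. These rates are nonnegative, continuous,
piecewise rational in time, and bounded by a polynomial divided by $\Delta$.

Since $R=0$, the function $-\Psi_t$ solves Equation~\eqref{eq:hjb} on
$[T,T+\Delta]$, with the correct terminal value, up to a defect of at most
$r\Psi^\circ(-M)+P^2$. This holds for every path $b$. By
Equation~\eqref{eq:comparison},
\[
 \lVert V(T)+\Psi\rVert_\infty\leq\Delta\bigl(r\Psi^\circ(-M)+P^2\bigr).
\]
The proof of Lemma~\ref{lem:regularity}(i) shows that $-V(T)$ is nonincreasing
in $k$. Apply part (iii) of that lemma on $[0,T]$ with $\Psi'=-V(T)$. For a
suitable inverse-polynomial $\Delta$, the residuals of the two markets differ by
at most $\delta/2$ on $[0,T]$. Every $\delta/2$-equilibrium of the extended
market thus restricts to a $\delta$-equilibrium of the hard market, and yields a
solution of the circuit. \qed

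\end{document}
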